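# The Minimax Risk of Sparse Density Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study density estimation in $d$ dimensions under integrated squared error, when the density depends on $r$ unknown coordinates and has Sobolev smoothness $s$. For $s=2$ and fixed $d$, the density rodeo of Liu, Lafferty and Wasserman attains the $r$-dimensional rate up to logarithmic factors, provided certain second derivatives do not vanish. We find the order of the minimax risk for all fixed $r$ and $s$ and all $d$ with $\log d=o(n)$, with no condition on signal strength. When $r>2s$ we find the risk on periodic Sobolev balls up to a factor $1+o(1)$. It is the larger of Pinsker's bound and a term governed by the sharp constant in Nash's inequality. In that case, not knowing the relevant variables costs nothing, even in the constant, until $\log d$ reaches $c^*\sqrt n\log n$. Beyond this point the risk follows a new rate, slower than that of sparse regression. These bounds are attained by one estimator that knows neither the sparsity nor the smoothness.

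**Keywords:** density estimation, sparsity, exact minimax risk, Nash inequality, high dimensionality

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations from a density $f$ on $[0,1]^d$. If $f$ has $s$ derivatives, the integrated squared error of the best estimator is of order $n^{-2s/(2s+d)}$, which is of little use for large $d$. Liu, Lafferty and Wasserman [1] proposed the sparse model

$$f(x)=g(x_R)\,b(x),\tag{1}$$

in which $b$ is a baseline density and $R$ is an unknown set of $r$ coordinates. Their density rodeo selects bandwidths greedily, following the regression method of [2]. Their main theorem bounds its integrated risk by $n^{-4/(4+r)}$ times logarithmic factors. It requires $f_{jj}(x)\ne0$ for $j\in R$. Its proof also carries factors $(\log\log n)^{d}$, so $d$ must be fixed or grow very slowly.

Nguyen, Lacour and Rivoirard [3] made the rodeo adaptive to smoothness. Their bounds are pointwise, hold for fixed $d$, and assume that the expected derivative statistics are monotone. Efromovich [4] obtained adaptation and dimension reduction under integrated loss, also for fixed $d$. When $R$ is known, the exact minimax constant is of Pinsker's type [5, 6] and can be attained adaptively [7, 8].

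The closest results we know for large $d$ concern regression. Comminges and Dalalyan [9] gave tight conditions for recovering $R$. Yang and Tokdar [10] showed that the minimax risk has order

$$n^{-2s/(2s+r)}+\frac{r\log(d/r)}{n}.\tag{2}$$

We show that (2) remains correct for densities when $r\le2s$ and fails when $r>2s$. Take $b$ uniform, and put $\lambda=(\log d)/n$ and $\alpha=r/(2s+r)$. For $r>2s$, the minimax risk over a periodic Sobolev ball of squared radius $L$ is

$$(1+o(1))\,L^{\alpha}\max\left\{C_{\rm P}\,n^{-\frac{2s}{2s+r}},\ \ C_{\rm N}\left(\frac{r(r+2s)}{r-2s}\cdot\frac{\lambda}{\log(1/\lambda)}\right)^{\frac{4s}{2s+r}}\right\}\tag{3}$$

whenever $\lambda\to0$. Here $C_{\rm P}$ is Pinsker's constant, and $C_{\rm N}$ is the best constant in Nash's inequality [11] of order $s$ for nonnegative functions.

For $s=2$ this improves the risk bound of [1] in several ways. The logarithmic factors and the condition on $f_{jj}$ disappear, and the bound holds in expectation, uniformly over the class. We also obtain the exact range of dimensions in which the rate $n^{-4/(4+r)}$ is possible: $\log d=O(n^{r/(4+r)})$ if $r\le4$, and $\log d=O(\sqrt n\log n)$ if $r\ge5$. These rates do not require periodicity.

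The second term of (3) comes from tall, narrow peaks, which cannot be told apart from chance clusters in irrelevant coordinates. Birgé [12] has emphasized that unbounded densities make $L_2$ estimation harder. To our knowledge, both the second rate in (3) and its connection with Nash's inequality are new.

Sections 2 and 3 define the selection algorithm and the estimator. Section 4 treats other baselines and nonperiodic densities, and Section 5 works through examples. Section 6 states the results, and Section 7 concludes. The appendices derive the constants and give the remaining proofs.

## 2 The Selection Algorithm

Let $b$ be uniform, and write $\|\cdot\|$ for the $L_2$ norm. For $T\subseteq\{1,\ldots,d\}$, let $\Pi_T$ integrate out the coordinates outside $T$, and put $f_T=\Pi_Tf$. The operators

$$\Delta_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Pi_T\tag{4}$$

are the mutually orthogonal projections of the analysis of variance. They satisfy $\|\Delta_S\phi\|_\infty\le2^{|S|}\|\phi\|_\infty$. We have $\Delta_Sf=0$ unless $S\subseteq R$, and

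$$\|f-f_T\|^2=\sum_{S\subseteq R,\ S\not\subseteq T}\|\Delta_Sf\|^2.\tag{5}$$

As in [9], we test small sets $S$ of variables. A set is *flagged* if there is evidence that all of its members are relevant. A bandwidth $h\in\{1/2,1/4,\ldots\}$ is *admissible* for $S$ if $h^{-|S|}\le n$. It divides $[0,1]^S$ into cubic cells of side $h$.

### 2.1 The Split-Sample Test

The first test looks for departures from uniformity of moderate height. Let $\widetilde f$ be the histogram of the coordinates $S$ of the first $\lfloor n/2\rfloor$ observations. Let $[\cdot]_A$ denote truncation to $[-A,A]$, and set

$$v=\Delta_S\big[\Delta_S\widetilde f\,\big]_A .$$

For integer powers of two $A$ and $\gamma$, with $1\le A\le n$ and $1/n\le\gamma\le2^{-|S|-1}/A$, we flag $S$ if

$$\sum_{i>n/2}\log\big(1+\gamma v(X_i)\big)\ge|S|\log(2d)+5\log n.\tag{6}$$

This is a split likelihood ratio test in the sense of [13].

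### 2.2 The Cluster Test

The second test looks for peaks and is a form of scan statistic [14]. Using all $n$ observations, let $Y_S(q)$ be the total count in the $q$ fullest cells of $[0,1]^S$. Put $Y_\emptyset(1)=n$. For $1\le q\le h^{-|S|}$, we flag $S$ if every nonempty $J\subseteq S$ satisfies

$$Y_S(q)\,\log\frac{Y_S(q)}{e\,q\,h^{|J|}\,Y_{S\setminus J}(1)}\ \ge\ |J|\log(2d)+(q+4)\log n.\tag{7}$$

Checking every $J$ prevents a real peak in some coordinates from making the others look relevant.

> 1. Choose a search depth $\bar r$.
> 2. For every $S$ with $1\le|S|\le\bar r$ and every admissible $h$:
>    - (a) flag $S$ if (6) holds for some $A$ and $\gamma$;
>    - (b) flag $S$ if, for some $q$, (7) holds for all nonempty $J\subseteq S$.
> 3. Return the union $\widehat R$ of the flagged sets.

*Figure 1: The selection algorithm.*

The depth only limits computation. Our risk bounds hold for any $\bar r\ge r$, including $\bar r=d$.

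## 3 The Density Estimator

For a set $T$ of size $t\ge1$, we estimate $f_T$ with a Pinsker filter chosen by validation. Reserve $n_2=\lfloor n/\log n\rfloor$ observations, and let $\widehat\theta_k$ be the average of $e^{-2\pi ik\cdot X_T}$ over the rest. The candidates are

$$\phi_{p,K}(x)=\sum_{k\in\mathbb Z^T}\Big(1-\big(|2\pi k|/K\big)^p\Big)_+\widehat\theta_k\,e^{2\pi ik\cdot x_T}.\tag{8}$$

Here $p$ ranges over the multiples of $1/\log n$ in $(0,\log n]$, and $K$ over the powers of $1+1/\log n$ in $[1,n^{1/t}]$. There are $O(\log^4n)$ candidates. Each has at most $n$ nonzero coefficients, so its squared norm is at most $n$.

Let $\widehat f_T$ be the candidate minimizing $\|\phi\|^2-(2/n_2)\sum\phi(X_i)$, where the sum is over the reserved observations. Put $\widehat f_\emptyset=1$. Our estimator is

$$\widehat f=\widehat f_{\widehat R}.$$

It may be projected onto the convex set of densities without increasing the loss.

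## 4 Extensions

### 4.1 Other Baseline Densities

Suppose $b$ is a known product density, such as the standard normal. Applying the marginal distribution functions of $b$ to the coordinates makes the baseline uniform. It also turns the loss $\int(\widehat f-f)^2/b$ into integrated squared error. All our results therefore apply to this loss, with smoothness measured in the transformed coordinates.

Suppose instead that $b$ is any known density on the cube with $0<b_0\le b\le b_1$, for constants $b_0,b_1$. Keep $X_i$ with probability $b_0/b(X_i)$. The retained points have density $g_0=g/\int g$. There are at least $nb_0/(2b_1)$ of them, except with exponentially small probability. If the density $\widehat g$ estimates $g_0$, then $\widehat gb/\int\widehat gb$ is within $C(1+\|g_0\|)\|\widehat g-g_0\|$ of $f$. So the upper bounds carry over up to constants.

### 4.2 Nonperiodic Densities

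The selection algorithm makes no use of periodicity. For nonperiodic densities of given smoothness $s$, only the last step changes. We take $\widehat f_T$ to be the empirical projection onto piecewise polynomials of degree $\lceil s\rceil$, on cells of side $1/\lceil n^{1/(2s+t)}\rceil$. We then project it onto the $L_2$ ball of radius $\sqrt n$. Corollary 2 covers this version.

## 5 Examples

The following calculations illustrate the results of Section 6.

**Example 1** (A hidden peak). Let $r>2s$, and put mass $m$ in a smooth peak of width $h$ in the relevant coordinates. The Sobolev constraint allows $m\asymp h^{s+r/2}$. The peak then has height of order $h^{s-r/2}$ and squared norm of order $m^{4s/(2s+r)}$. Under uniformity, a given set of $r$ coordinates shows such a cluster with probability roughly

$$\exp\Big\{-nm\,\frac{r-2s}{r+2s}\,\log(1/m)\Big\}.$$

Setting this equal to $d^{-r}$ gives the mass that appears in (3). Nash's inequality then identifies the least favorable shape of the peak.

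**Example 2** (Two derivatives). For $s=2$, the Sobolev constraint bounds the integrated squared Hessian, as in Assumption 4 of [1]. Take $r=5$ and $\log d=n^{5/9}$. The regression formula (2) gives the oracle rate $n^{-36/81}$. The minimax rate for densities is $n^{-32/81}(\log n)^{-8/9}$.

**Example 3** (One derivative). For $s=1$, Carlen and Loss [15] found the sharp Nash constant. In our normalization,

$$C_{\rm N}=\left(\frac{(r+2)^{1+2/r}}{r\,j^2\,(2\omega_r)^{2/r}}\right)^{r/(r+2)},$$

where $\omega_r$ is the volume of the unit ball and $j$ is the first positive zero of the Bessel function $J_{r/2}$. So (3) is fully explicit for $r\ge3$. For $r=3$, selection is free up to $\log d\approx0.027\sqrt n\log n$.

## 6 Asymptotic Properties

Identify the cube with the torus. For a function $f$ with Fourier coefficients $\theta_k$, put $|f|_s^2=\sum_k|2\pi k|^{2s}|\theta_k|^2$. For a function $w$ on $\mathbb R^r$ with Fourier transform $\widehat w$, put $|w|_s^2=\int|2\pi\xi|^{2s}|\widehat w(\xi)|^2d\xi$. The integer $r\ge1$ and the real numbers $s,L>0$ are fixed.

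**Assumption 1 (A1)** *Sparsity: $f(x)=g(x_R)$ for some set $R$ of size $r$.*

**Assumption 2 (A2)** *Smoothness: $|f|_s^2\le L$.*

**Assumption 3 (A3)** *Dimension: $d=d_n\ge\max(r,2)$, $\lambda=(\log d)/n\to0$, and $\bar r\ge r$.*

Let $\mathcal F$ be the class of densities satisfying A1 and A2. They need not be bounded, but $\|f\|^2\le1+L$. The minimax risk is

$$\mathcal R_n=\inf_{\check f}\sup_{f\in\mathcal F}\mathbf E\|\check f-f\|^2 .$$

With $\alpha=r/(2s+r)$ and $V=\omega_r/(2\pi)^r$, define

$$C_{\rm P}=\frac{r+2s}{r}\left(\frac{rsV}{(r+s)(r+2s)}\right)^{1-\alpha},\qquad C_{\rm N}=\sup_{0\le w\in C_c^\infty(\mathbb R^r),\ w\ne0}\frac{\|w\|^2}{|w|_s^{2\alpha}\,(\int w)^{2-2\alpha}}.\tag{9}$$

Put $P_n=C_{\rm P}L^\alpha n^{\alpha-1}$. When $r>2s$, also put

$$\rho=\frac r2-s,\qquad m_n=\frac{r(r+2s)}{r-2s}\cdot\frac{\lambda}{\log(1/\lambda)},\qquad Q_n=C_{\rm N}L^\alpha m_n^{2-2\alpha}.$$

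Constants $c,C$ may depend on $r,s,L$ and on any tolerances already fixed, but not on $n$, $d$ or $f$. All limits are uniform over $\mathcal F$. A bar denotes averaging over cells of side $h$; this operation commutes with every $\Pi_T$. We write $\sigma=\min(s,1)$. The lemmas assume A1–A3.

**Lemma 1** *$\mathbf P(\widehat R\not\subseteq R)\le2^{r+1}n^{-2}$.*

**Lemma 2** *Let $u\ne0$ be a function of $r$ variables with $|u|_s^2\le L$, and put $\ell=(\|u\|^2/L)^{1/(2s)}$. Then*

$$\|u(\cdot+y)-u\|\le2(|y|/\ell)^\sigma\|u\|,\qquad\|u-\bar u\|\le C(h/\ell)^\sigma\|u\|.\tag{10}$$

*For $T\subseteq R$ we have $\|\bar f_T\|_\infty\le Ch^{-|T|/2}$. Moreover,*

$$\|\bar f_T\|_\infty\le C\ \text{ if }|T|<2s,\qquad\|\bar f_T\|_\infty\le Ch^{-\rho|T|/r}\ \text{ if }r>2s.\tag{11}$$

**Lemma 3** *Let $\mathcal V$ be a histogram space, or the space of real trigonometric polynomials with a given symmetric set of frequencies, of dimension $M\le n$. Let $\xi$ be the centered empirical projection onto $\mathcal V$ from at least $n/3$ observations. Let $W$ be a linear contraction of $\mathcal V$. Then*

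$$\mathbf E\|W\xi\|^2\le\frac{3M}n,\qquad\mathbf{Var}\,\|W\xi\|^2\le\frac{CM}{n^2},\qquad\mathbf E\langle\phi,W\xi\rangle^2\le\frac{C\sqrt M}{n}\|\phi\|^2 .$$

**Lemma 4** *For each $a\in(0,1)$ there is a constant $C_a$ such that the following holds for large $n$. Let $S\subseteq R$ have size $t\ge1$, and put $u=\Delta_Sf$ and $D=\|u\|^2$. Let $h$ be admissible and let $A\in[1,n]$ be a power of two. Suppose that*

1. *$nh^t\ge\log^2n$ and $nh^tD\ge a$;*
2. *$\|\bar f_S\|_\infty\le A^2$, and $\|\bar f_T\|_\infty\le A$ for all $T\subsetneq S$;*
3. *the function $u'=\bar u\,\mathbb 1\{|\bar u|\le A/2\}$ satisfies $\|u'\|^2\ge aD$;*
4. *$nD\ge C_aA\log(nd)$.*

*Then $\mathbf P(S\text{ is not flagged})\le C_aA/(nD)$.*

The next lemma is a version of Nash's inequality on the torus that tolerates small $L_2$ perturbations.

**Lemma 5** *For each $\delta>0$ there is $\eta\in(0,1)$ with the following property. Let $u$ and $w\ge0$ be functions on the $r$-dimensional torus with $|u|_s^2\le L$, $0<\|u\|\le\eta$ and $\|u-w\|\le\eta\|u\|$. Then*

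$$\|u\|^2\le(1+\delta)\,C_{\rm N}L^\alpha\Big(\int w\Big)^{2-2\alpha}.$$

**Lemma 6** *$\mathbf E(\|\widehat f_R-f\|^2-P_n)_+=o(P_n)$, and $\mathbf E\|\widehat f_T-f_T\|^2=o(P_n)$ for every $T\subsetneq R$.*

**Lemma 7** *$\mathcal R_n\ge(1-o(1))P_n$ and $\mathcal R_n\ge(1/4-o(1))\lambda$. If $r>2s$, then also $\mathcal R_n\ge(1-o(1))Q_n$.*

**Theorem 1** *Assume A1–A3. For fixed $\bar r$, the selection algorithm takes $O(d^{\bar r}n\log^3n)$ operations. For any $\bar r\ge r$, it returns a subset of $R$ with probability at least $1-2^{r+1}n^{-2}$, and for every $\delta\in(0,1)$,*

$$\mathbf E\big(\|f-f_{\widehat R}\|^2-\varepsilon_{n,\delta}\big)_+=o(P_n),\qquad\varepsilon_{n,\delta}=\delta P_n+\begin{cases}(1+\delta)Q_n,&r>2s,\\ C_\delta\lambda,&r\le2s.\end{cases}\tag{12}$$

**Theorem 2** *Assume A1–A3. The minimax risk $\mathcal R_n$ and the maximal risk $\sup_{\mathcal F}\mathbf E\|\widehat f-f\|^2$ of the estimator of Section 3 satisfy the following.*

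*(a) If $r>2s$, both equal $(1+o(1))\max\{P_n,Q_n\}$.*

*(b) If $r\le2s$, both are of order $P_n+\lambda$. Both equal $(1+o(1))P_n$ when $\lambda=o(P_n)$.*

**Proof:** If $\widehat R=T\subseteq R$, orthogonality gives $\|\widehat f-f\|^2=\|f-f_T\|^2+\|\widehat f_T-f_T\|^2$. The loss is always at most $Cn$. Hence, for every sample,

$$\begin{aligned}\|\widehat f-f\|^2\le{}&\max\{P_n,\varepsilon_{n,\delta}\}+\big(\|\widehat f_R-f\|^2-P_n\big)_++\big(\|f-f_{\widehat R}\|^2-\varepsilon_{n,\delta}\big)_+\\&+\sum_{T\subsetneq R}\|\widehat f_T-f_T\|^2+Cn\,\mathbb 1\{\widehat R\not\subseteq R\}.\end{aligned}$$

By Lemma 6 and Theorem 1, every term after the first has expectation $o(P_n)$. Letting $\delta\downarrow0$ gives the upper bound in (a). Taking $\delta=1/2$ gives the upper bounds in (b). Lemma 7 supplies the lower bounds. ■

Substituting in part (a) locates the transition.

**Corollary 1** *Let $r>2s$, and suppose $\log d/(\sqrt n\log n)\to c\in[0,\infty)$. Then*

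$$\frac{\mathcal R_n}{P_n}\to\max\Big\{1,\ (c/c^*)^{4s/(2s+r)}\Big\},\qquad c^*=\frac{r-2s}{2r(r+2s)}\Big(\frac{C_{\rm P}}{C_{\rm N}}\Big)^{(2s+r)/(4s)}.$$

*In particular, the critical dimension does not depend on $L$.*

**Corollary 2** *(a) Restrict $\mathcal F$ to densities bounded by a fixed $\Gamma>1$. Then the conclusion of Theorem 2(b) holds for all $r$ and $s$, with the same estimator.*

*(b) Replace A2 by the nonperiodic condition $\|g-1\|^2_{H^s((0,1)^r)}\le L$. Then the minimax risk has order $P_n+Q_n$ if $r>2s$, and $P_n+\lambda$ if $r\le2s$. The estimator of Section 4.2 attains this order.*

## 7 Conclusions

The sparse model of [1] permits estimation at the oracle rate, with the oracle constant, in dimensions exponential in a power of $n$. For $r>2s$ the limit is set by chance clusters, and the sharp Nash inequality gives their exact cost. Corollary 2(a) shows that a uniform bound on the density removes this effect.

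Three questions remain open. For $r\le2s$ we have only the order of the risk once $\lambda$ is comparable to $P_n$ or larger. We have assumed that the baseline is known. Finally, our search over small sets is exhaustive. For fixed $\bar r$ its cost is nearly linear in $n$ when $d=n^{o(1)}$, but we do not know how much of the theory a greedy search can retain in higher dimensions.

## A Derivation of the Constants

For continuous $G$ on $[0,1]$, Riemann summation gives, as $K\to\infty$,

$$\sum_{k\in\mathbb Z^r,\ |2\pi k|<K}G(|2\pi k|/K)=VK^r\Big(\int_0^1G(x)\,rx^{r-1}dx+o(1)\Big).\tag{13}$$

For $G(x)=(1-x^s)^2$, $x^s-x^{2s}$ and $1-x^s$, the integral equals, respectively,

$$I_1=\frac{2s^2}{(r+s)(r+2s)},\qquad I_2=\frac{rs}{(r+s)(r+2s)},\qquad I_3=\frac s{r+s}.$$

Define $K_n$ by $VI_2K_n^{2s+r}=nL$. Direct substitution gives

$$P_n=LK_n^{-2s}+\frac{VI_1K_n^r}n=\frac{VI_3K_n^r}n.\tag{14}$$

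The constant $C_{\rm N}$ is finite by the argument in [11]. For $w\ge0$ we have $|\widehat w|\le\int w$, so $\|w\|^2\le VK^r(\int w)^2+K^{-2s}|w|_s^2$. It remains to minimize over $K$.

## B Proofs

**Proof of Lemma 1.** Fix $S\not\subseteq R$.

In the split-sample test, condition on the first half of the data. Since $\Delta_Sf=0$, we have $\int vf=0$. So the positive product $\prod(1+\gamma v(X_i))$ has mean one. By Markov's inequality, (6) has probability at most $(2d)^{-|S|}n^{-5}$. There are at most $n^3$ triples $(h,A,\gamma)$ and at most $d^j$ sets of size $j$. The total probability is at most $n^{-2}$.

In the cluster test, take $J=S\setminus R$ and condition on the coordinates $R$ of all observations. The count $Y$ in a fixed union of $q$ cells is then a sum of independent Bernoulli variables. Its mean is at most $\mu=qh^{|J|}Y_{S\setminus J}(1)$, which is fixed by the conditioning. Chernoff's bound gives

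$$\mathbf P\big(Y\log(Y/(e\mu))\ge x\big)\le e^{-x},\qquad x>0.$$

There are at most $n^q$ such unions, at most $n^2$ pairs $(h,q)$, and at most $2^rd^j$ sets $S$ with $|S\setminus R|=j$. The total probability is at most $2^rn^{-2}$. ■

**Proof of Lemma 2.** Let $u_k$ be the Fourier coefficients of $u$. Using $|e^{iz}-1|\le2|z|^\sigma$ and then Jensen's inequality,

$$\|u(\cdot+y)-u\|^2\le4|y|^{2\sigma}\sum_k|2\pi k|^{2\sigma}|u_k|^2\le4|y|^{2\sigma}\|u\|^2\big(L/\|u\|^2\big)^{\sigma/s}.$$

This is the first bound in (10). The second follows from

$$\|u-\bar u\|^2\le h^{-r}\int_{[-h,h]^r}\|u(\cdot+y)-u\|^2dy.$$

Hölder's inequality on a cell gives $\|\bar f_T\|_\infty\le h^{-|T|/p}\|f_T\|_p\le h^{-|T|/p}\|f\|_p$ for $p\ge1$. We may always take $p=2$. If $r>2s$ we may take $p=r/\rho$, because $H^s$ of the $r$-torus embeds in $L_p$ when $1/p=1/2-s/r$ [16]. If $|T|<2s$, the Cauchy–Schwarz inequality bounds the sum of the absolute Fourier coefficients of $f_T$ by a constant. ■

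**Proof of Lemma 3.** Let $\mathcal K$ be the projection kernel of $\mathcal V$. In both cases $\|\mathcal K(x,\cdot)\|^2=M$ for all $x$. Thus $W\xi$ is the average of $n_*\ge n/3$ independent copies of a centered vector $Z$, with $\mathbf E\|Z\|^2\le M$ and $\|Z\|^2\le4M$. This gives the first bound.

Consider the second moment matrix of $\mathcal K(X,\cdot)$. For histograms it is diagonal, with the cell averages of $f$ as entries. In the Fourier case it is $(\theta_{k-l})$. In both cases its squared Frobenius norm is at most $M\|f\|^2$. Centering and applying $W$ cannot increase this norm. So the covariance $\Sigma$ of $Z$ satisfies $\operatorname{tr}\Sigma^2\le CM$, which gives the third bound. Expanding the square gives

$$\mathbf{Var}\,\|W\xi\|^2\le n_*^{-3}\,\mathbf E\|Z\|^4+2n_*^{-2}\operatorname{tr}\Sigma^2\le CM/n^2.\qquad■$$

**Proof of Lemma 4.** Constants in this proof may depend on $a$. By (4) and condition 2, $\bar f_S\le|\bar u|+2^tA$. So any function $\phi$ of $x_S$ that is constant on cells and bounded by $2^tA$ satisfies

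$$\int\phi^2f\le2^tA\big(\|\phi\|\|u\|+\|\phi\|^2\big)\le CA\big(\|\phi\|^2+D\big).\tag{15}$$

Put $\xi=\Delta_S\widetilde f-\bar u$. We claim that, except with probability $CA/(nD)$,

$$\|\xi\|_\infty\le A/2,\qquad|\langle\xi,u'\rangle|\le aD/2,\qquad\|\xi\|^2\le4D/a.\tag{16}$$

For the first inequality, apply Bernstein's inequality in each of the at most $n$ cells. With probability at least $1-n^{-2}$,

$$\|\widetilde f-\bar f_S\|_\infty\le C\Big(A\sqrt{\frac{\log n}{nh^t}}+\frac{\log n}{nh^t}\Big)=o(A).$$

Here $n^{-2}\le CA/(nD)$, since $D\le L$.

For the second, $\langle\xi,u'\rangle$ is a centered sample average of $\Delta_Su'$. Its variance is at most $CAD/n$ by (15). For the third, Lemma 3 and condition 1 show that $\|\xi\|^2$ has mean at most $3D/a$ and variance at most $CD/n$. Chebyshev's inequality completes the proof of the claim.

Condition on a first half of the sample for which (16) holds. Where $|\bar u|\le A/2$, the truncation of $\bar u+\xi$ has no effect. Elsewhere $\bar u+\xi$ has the sign of $\bar u$. Therefore

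$$\int vf=\big\langle[\bar u+\xi]_A,\bar u\big\rangle\ge\|u'\|^2+\langle\xi,u'\rangle\ge aD/2.$$

Also $\|v\|^2\le\|\bar u+\xi\|^2\le CD$, so $\int v^2f\le CAD$ by (15).

For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$ and $|\log(1+z)|\le2|z|$. Take $\gamma=c_1/A$, where the constant $c_1$ is a sufficiently small power of two. Condition 4 ensures $\gamma\ge1/n$. The sum in (6) then has mean at least $cnD/A$ and variance at most $CnD/A$. If $C_a$ is large enough, condition 4 makes the threshold in (6) less than half the mean. Chebyshev's inequality finishes the proof. ■

**Proof of Lemma 5.** Fix a smooth $\chi\ge0$, compactly supported in $(0,1)^r$, with $\int\chi^2=1$.

We first smooth $w$. Let $\ell$ be as in Lemma 2, and put $\nu=\eta^{1/(2s)}\ell$. Define $\psi(x)=\nu^{-r}\chi^2(x/\nu)$ and $z=w*\psi$. Then $z$ is smooth, periodic and nonnegative, with $\int z=\int w$. Since $|\widehat\psi|\le1$ and $|\xi|^s|\widehat\psi(\xi)|\le C\nu^{-s}$,

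$$|z|_s\le|u|_s+C\nu^{-s}\|w-u\|\le\sqrt L\,(1+C\sqrt\eta).\tag{17}$$

By (10),

$$\|z-u\|\le\|w-u\|+\|u*\psi-u\|\le\big(\eta+C\eta^{\sigma/(2s)}\big)\|u\|.\tag{18}$$

Next we pass to $\mathbb R^r$ by a partition of unity, the usual device for sharp inequalities on compact manifolds [17]. For $y\in[0,1)^r$, let $z_y=\chi(\cdot-y)\,z\in C_c^\infty(\mathbb R^r)$. Fubini's theorem and Young's inequality on the torus give

$$\int\|z_y\|^2dy=\|z\|^2,\qquad\int\Big(\int z_y\Big)^2dy\le\Big(\int z\Big)^2.$$

Let $c_k$ be the Fourier coefficients of $z$. Parseval's identity in $y$ gives

$$\int|z_y|_s^2\,dy=\sum_k|c_k|^2\int|2\pi(k+\xi)|^{2s}|\widehat\chi(\xi)|^2d\xi\le(1+\delta/2)|z|_s^2+C_\delta\|z\|^2.$$

Apply the definition of $C_{\rm N}$ to each $z_y$, integrate over $y$, and use Hölder's inequality. The result is

$$\|z\|^2\le C_{\rm N}\Big((1+\delta/2)|z|_s^2+C_\delta\|z\|^2\Big)^\alpha\Big(\int w\Big)^{2-2\alpha}.$$

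By (17), (18) and $\|u\|\le\eta$, this implies the lemma for small enough $\eta$. ■

**Proof of Lemma 6.** The case $T=\emptyset$ is trivial. Fix $T\subseteq R$ of size $t\ge1$.

*Validation.* Condition on the candidates, and let $\phi^*$ be the one closest to $f_T$. Let $Z$ be the largest absolute value of the centered validation average of $(\phi-\phi^*)/\|\phi-\phi^*\|$, over candidates $\phi\ne\phi^*$. The definition of $\widehat f_T$ gives

$$\|\widehat f_T-f_T\|^2-\|\phi^*-f_T\|^2\le2Z\|\widehat f_T-\phi^*\|.$$

By the triangle inequality,

$$\|\widehat f_T-f_T\|\le\|\phi^*-f_T\|+2Z.\tag{19}$$

If $\psi$ is one of the normalized differences, the Fourier coefficients of $\psi^2$ are bounded by one and vanish for $|k|>n^{1/t}$. Hence

$$\int\psi^2f\le\sum_{k\in\mathbb Z^T,\ |k|\le n^{1/t}}|\theta_k|.$$

By the Cauchy–Schwarz inequality, this sum is at most $C\sqrt n$. If $r\le2s$, A2 improves the bound to $C\sqrt{\log n}$. So $\mathbf EZ^2$ is $O(n^{-1/2}\log^5n)$ in general, and $O(n^{-1}\log^6n)$ if $r\le2s$. Since $\alpha>1/2$ when $r>2s$, we have $\mathbf EZ^2=o(P_n)$ in both cases.

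*A good candidate.* If $p\ge s$, the weights $W_k$ in (8) satisfy $(1-W_k)^2\le(|2\pi k|/K)^{2s}$. So the squared bias is at most $LK^{-2s}$. The integrated variance is at most $\sum W_k^2/(n-n_2)$.

For $t<r$, a grid point $K\asymp n^{1/(2s+t)}$ gives risk $O(n^{-2s/(2s+t)})=o(P_n)$.

For $T=R$, take grid points with $p\ge s$, $p\to s$ and $K\sim K_n$. By (13) and (14), $\|\phi_{p,K}-f\|^2$ has mean at most $(1+o(1))P_n$. Lemma 3, with $M\asymp n^\alpha$, bounds its variance by

$$C\big(n^{\alpha-2}+n^{\alpha/2-1}P_n\big)=o(P_n^2).$$

Both claims now follow from (19) and the Cauchy–Schwarz inequality. ■

**Proof of Lemma 7.** By projection, we may assume that the estimator satisfies $\|\check f\|^2\le1+L$. Fix $\delta\in(0,1/4)$.

*Pinsker's bound.* This part is classical [5, 6]. We include a proof by the van Trees inequality [18] that covers all $r$ and $s$.

Take $R=\{1,\ldots,r\}$. Let $\varphi_k$, $k\ne0$, be the real orthonormal trigonometric basis, with a cosine and a sine for each pair $\pm k$. Put $K=(1-\delta)K_n$. For $0<|2\pi k|<K$, draw independent $\zeta_k\sim\mathcal N(0,\tau_k/n)$, where

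$$\tau_k=\min\{(K/|2\pi k|)^s-1,\ 1/\delta\}.$$

Set $u=\sum\zeta_k\varphi_k$ and

$$f_\zeta=\frac{(1+u/2)^2}{\|1+u/2\|^2}.$$

This is a density for every $\zeta$. Since $\|1+u/2\|\ge1$, the derivative of $(1+u/2)/\|1+u/2\|$ in $\zeta_k$ has norm at most $1/2$. So the Fisher information for $\zeta_k$ is at most one per observation.

Let $\check\zeta_k=\langle\check f,\varphi_k\rangle$. Let $U_k$ be the derivative in $\zeta_k$ of the log joint density of $\zeta$ and the data. Integration by parts gives $\mathbf E(\check\zeta_k-\zeta_k)U_k=1$, and we have $\mathbf EU_k^2\le n+n/\tau_k$. By the Cauchy–Schwarz inequality, (13) and (14),

$$\mathbf E|\check\zeta-\zeta|^2\ge\frac1n\sum_k\frac{\tau_k}{1+\tau_k}\ge(1-o(1))\frac{(1-\delta)^r}{1+\delta}P_n.\tag{20}$$

Let $G$ be the event that $|u|_s^2\le(1-\delta)L$ and $\|u\|_\infty\le\sqrt{P_n}\log n$. The variable $|u|_s^2$ is a weighted chi-square with weights $O(n^{-\alpha})$. By (13), its mean is at most $(1+o(1))(1-\delta)^{2s+r}L$. Each $u(x)$ is Gaussian with variance $O(P_n)$, and $\|u\|_\infty$ is at most twice the maximum of $|u|$ on a grid of mesh $c/K$. Standard tail bounds give $\mathbf P(G^c)=O(n^{-4})$. So $G^c$ contributes $O(n^{-2})$ to the left side of (20).

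On $G$, the remainder $\psi=f_\zeta-1-u$ satisfies $\|\psi\|\le C\|u\|_\infty^2=o(\sqrt{P_n})$. Its frequencies satisfy $|2\pi k|\le2K$, so $|\psi|_s\le(2K)^s\|\psi\|=o(1)$. Thus on $G$ we have $f_\zeta\in\mathcal F$ and $|\check\zeta-\zeta|\le\|\check f-f_\zeta\|+o(\sqrt{P_n})$. Letting $\delta\downarrow0$ in (20) proves the first bound.

*Hiding a signal.* In view of the first bound, the other two need only be proved along those $n$ for which $\lambda\ge P_n$ or $Q_n\ge P_n$, respectively. In either case $\log d\ge n^c$. We use a change of measure, as in the strong converse for channel coding [19].

Let $g=g_n$ be a density on the $r$-torus with $|g|_s^2\le L$. Suppose that a sample $Z_1,\ldots,Z_n$ from $g$ satisfies

$$\mathbf P\Big(\sum_i\log g(Z_i)\le(1-\delta)\,r\log d\Big)\to1.\tag{21}$$

For $|S|=r$, let $\mathbf P_S$ be the law of the data under $g(x_S)$. Let $\mathbf P_0$ be their law under the uniform density. Let $E_S$ be the event $\|\Delta_S\check f\|^2>1/n$. By orthogonality, at most $(1+L)n$ of these events occur at once. By (21), $\mathbf P_S(E_S)\le o(1)+d^{(1-\delta)r}\,\mathbf P_0(E_S)$. Therefore

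$$\binom dr^{-1}\sum_S\mathbf P_S(E_S)\le o(1)+\binom dr^{-1}d^{(1-\delta)r}(1+L)n\to0.$$

Choose $S$ with $\mathbf P_S(E_S)=o(1)$, and apply $\Delta_S$ to the error on $E_S^c$. This gives

$$\mathcal R_n\ge(1-o(1))\big(\|\Delta_{\{1,\ldots,r\}}g\|-n^{-1/2}\big)_+^2.\tag{22}$$

For the second bound, take $g=1+\frac12\sqrt\lambda\,\prod_{j\le r}\sqrt2\cos(2\pi x_j)$. We have $\log g\le g-1$. The sum $\sum(g(Z_i)-1)$ has mean $(\log d)/4$ and variance $O(\log d)$. So (21) holds, and (22) gives $(1/4-o(1))\lambda$.

For the third bound, choose $0\le w\in C_c^\infty(\mathbb R^r)$ with $\int w=1$ and $\|w\|^2\ge(1-\delta)C_{\rm N}|w|_s^{2\alpha}$. Put $m=(1-2\delta)m_n$, and define $h\to0$ by

$$m^2h^{-2s-r}|w|_s^2=(1-\delta)L.$$

Let $g(x)=1-m+mh^{-r}w(x/h)$ on $[-1/2,1/2)^r$, extended periodically. Its Fourier coefficients are $m\widehat w(hk)$ for $k\ne0$. Riemann summation gives $|g|_s^2\to(1-\delta)L$ and

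$$\|\Delta_{\{1,\ldots,r\}}g\|^2=m^2\sum_{k_1\cdots k_r\ne0}|\widehat w(hk)|^2\sim m^2h^{-r}\|w\|^2\ge(1-2\delta)^3Q_n.$$

Since $m\asymp h^{s+r/2}$ and $r>2s$, the support of the peak has probability $m+O(h^r)\sim m$. Outside it $g\le1$. Also $nm\to\infty$, and

$$\log\|g\|_\infty\sim\rho\log(1/h)\sim\frac{r-2s}{r+2s}\log(1/\lambda).$$

Hence $\sum\log g(Z_i)\le(1+o_P(1))(1-2\delta)\,r\log d$, which gives (21). Apply (22) and let $\delta\downarrow0$. ■

**Proof of Theorem 1.** For each $S$ there are $O(\log^3n)$ split-sample tests, each costing $O(n)$ operations. For each $h$, one sort of the cell counts gives all the cluster statistics. This proves the running time. The inclusion $\widehat R\subseteq R$ is Lemma 1.

To prove (12), fix a nonempty $S\subseteq R$, and write $t=|S|$, $u=\Delta_Sf$ and $D=\|u\|^2$. Call $S$ *strong* if $D\ge\delta P_n$ and

$$D\ge\begin{cases}C'\lambda,&r\le2s,\\ \delta Q_n,&r>2s,\ S\ne R,\\ (1+\delta)Q_n,&r>2s,\ S=R,\end{cases}$$

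where $C'$ is a large constant depending on $\delta$. We will show that every strong set satisfies

$$D\cdot\mathbf P(S\text{ is not flagged})=o(P_n).\tag{23}$$

The other sets contribute at most $2^r\delta P_n+2^rC'\lambda$ to (5) if $r\le2s$. They contribute at most $2^r\delta P_n+(1+2^r\delta)Q_n$ if $r>2s$. So (23) implies (12), after replacing $\delta$ by $2^{-r}\delta$.

*Step 1: the bandwidth.* Let $\eta$ be given by Lemma 5 with tolerance $\delta/2$. By (10), we can choose a dyadic $h\le1/2$, comparable to $(D/L)^{1/(2s)}$, such that

$$\|u-\bar u\|\le\eta\|u\|/2.\tag{24}$$

Then $D\asymp h^{2s}$. Since $D\ge\delta P_n$, we have $h\ge cn^{-1/(2s+r)}$. So $h$ is admissible, and condition 1 of Lemma 4 holds for some constant $a$.

Every $A$ used below is at most $Ch^{-r/2}\le Cn^{\alpha/2}$, so $nD/A\ge cn^{\alpha/2}$. Condition 4 therefore holds as soon as $D\ge2C_aA\lambda$. Whenever Lemma 4 applies it yields (23), because $A/n=o(P_n)$.

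*Step 2: no truncation.* Let $A$ be the least power of two that is at least $2^{t+1}\|\bar f_S\|_\infty$. Then condition 2 holds. Also $u'=\bar u$, so condition 3 holds by (24). Thus (23) holds provided

$$D\ge C\lambda\,\|\bar f_S\|_\infty.\tag{25}$$

Suppose $r\le2s$. By (11), $\bar f_T$ is bounded by a constant for $T\subsetneq S$. Moreover, $\|\bar u\|_\infty\le h^{-t/2}\sqrt D\le C$. By (4), $\|\bar f_S\|_\infty\le C$. So (25) holds if $C'$ is large, which settles this case.

Suppose from now on that $r>2s$. By (11), condition (25) holds if $h^{2s+\rho t/r}\ge C\lambda$. Since $D\ge\delta Q_n$ and $2s+\rho=s+r/2$, we have

$$h^{2s+\rho}\ge c\lambda/\log(1/\lambda).$$

If $t<r$, it follows that $h^{2s+\rho t/r}/\lambda\to\infty$, and (25) holds. The only remaining case is

$$S=R,\qquad\frac{c\lambda}{\log(1/\lambda)}\le h^{s+r/2}\le C\lambda.\tag{26}$$

In this range $h\to0$ and $\log(1/h)\sim\log(1/\lambda)/(s+r/2)$. The definition of $m_n$ then gives

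$$nm_n\,\frac\rho r\,\log(1/h)\sim\log d.\tag{27}$$

*Step 3: a signal of moderate height.* Define $\delta'>0$ by

$$(1+2\delta')^{2-2\alpha}=\frac{1+\delta}{1+\delta/2}.$$

Fix $\kappa\in(0,\rho/(2r))$ so small that $(1+2\delta')(1-2\kappa r/\rho)>1+\delta'$. Now let $A$ be the least power of two that is at least $h^{-\rho+\kappa}$. By (11),

$$\|\bar f_R\|_\infty=o(A^2),\qquad\max_{T\subsetneq R}\|\bar f_T\|_\infty\le Ch^{-\rho+\rho/r}=o(A).\tag{28}$$

Also $D/(A\lambda)\asymp h^{s+r/2-\kappa}/\lambda\to\infty$ by (26). So if $\|u'\|\ge\eta\|u\|/2$, Lemma 4 applies and (23) follows.

*Step 4: a peak.* Suppose instead that $\|u'\|<\eta\|u\|/2$. Let $B=\{|\bar u|>A/2\}$ and $w=\bar u\,\mathbb 1_B$.

By (4) and (28), $\|\bar f_R-\bar u\|_\infty=o(A)$. Since $\bar f_R\ge0$, it follows that $w\ge0$ and $\int_Bf=(1+o(1))\int w$. By (24), $\|u-w\|\le\eta\|u\|$, and by (26), $\|u\|\to0$. So Lemma 5 applies. Combining it with $D\ge(1+\delta)Q_n$ and $D\asymp h^{2s}$ gives

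$$\int w\ge(1+2\delta')m_n,\qquad\int w\ge ch^{s+r/2}\ge cn^{-1/2}.\tag{29}$$

The number $q$ of cells in $B$ satisfies

$$1\le q\le\frac{4D}{A^2h^r}\le Ch^{-2\kappa}.$$

We now apply Chernoff's bounds, using (11), (29) and $nh^r\ge cn^{1-\alpha}$. With probability $1-O(n^{-2})$,

$$Y_R(q)\ge(1-o(1))\,n\int w,\qquad Y_T(1)\le Cnh^{|T|(1-\rho/r)}\quad\text{for all }T\subsetneq R.$$

On this event, take $J\subseteq R$ of size $j\ge1$. Since $r-\rho=s+r/2$,

$$qh^jY_{R\setminus J}(1)\le Cn\,h^{s+r/2}\,h^{\rho j/r-2\kappa}.$$

By the second bound in (29), the left side $\Lambda_J$ of (7) satisfies

$$\Lambda_J\ge(1-o(1))\Big(n\int w\Big)\frac{\rho j}r\Big(1-\frac{2\kappa r}\rho\Big)\log(1/h).$$

By (27) and (29), for large $n$ we have both $\Lambda_J\ge(1+\delta')j\log d$ and $\Lambda_J\ge c\sqrt n$. Hence $\Lambda_J-j\log d\ge c'\sqrt n$ for some $c'>0$.

The rest of the threshold in (7) is

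$$j\log2+(q+4)\log n\le Cn^{2\kappa/(2s+r)}\log n=o(\sqrt n),$$

since $\kappa<1/4$. So (7) holds for every $J$, and $R$ is flagged. As $D\le L$, this proves (23). ■

**Proof of Corollary 2.** (a) Here $\|\bar f_S\|_\infty\le\Gamma$, so (25) holds whenever $D\ge C'\lambda$. Steps 1 and 2 then give (12) with $\varepsilon_{n,\delta}=\delta P_n+C_\delta\lambda$, and the proof of Theorem 2 applies. The densities used for the first two bounds of Lemma 7 tend uniformly to one. So those bounds hold on the restricted class.

(b) The class contains a periodic ball of smaller radius, so Lemma 7 gives the lower bounds.

For the upper bounds, Lemma 1, the histogram case of Lemma 3, and Lemma 4 do not use periodicity. The operators $\Pi_T$ are bounded on $H^s$ of the cube, and the Sobolev embeddings behind (11) hold there. Piecewise polynomials of degree at least $\lceil s\rceil-1$ approximate a function $u$ to within $Ch^s\|u\|_{H^s}$ in $L_2$ [20]. Using this with $\sigma$ in place of $s$, and then interpolating, gives for $u=\Delta_Sf$

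$$\|u-\bar u\|\le Ch^\sigma\|u\|_{H^\sigma}\le Ch^\sigma\|u\|^{1-\sigma/s}.$$

This is the second bound in (10).

Now repeat the proof of Theorem 1 with $\delta=\eta=1/2$ and $\delta'=1$. When $r>2s$, require $D\ge C''Q_n$ for $R$ to be strong. Lemma 5 is needed only for (29), and we replace it by

$$D/4\le\|w\|^2\le\|\bar u\|_\infty\int w\le Ch^{-\rho}\int w.$$

This gives $\int w\ge cD^{1/(2-2\alpha)}$, and hence (29) if $C''$ is large. So $\mathbf E\|f-f_{\widehat R}\|^2$ has at most the asserted order.

For each $T\subseteq R$, let $h$ be the cell width in Section 4.2. The projection kernel is at most $Ch^{-|T|}$ on the diagonal. So $\widehat f_T$ has risk $O(h^{2s}+h^{-|T|}/n)=O(P_n)$ as an estimator of $f_T$. Summing over $T\subseteq R$ and using Lemma 1 completes the proof. ■
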